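# Effectivity versus storage: worst-case optimal error estimators for affinely parametrized equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much data an a posteriori error estimator for affinely parametrized linear equations must store, in the worst case, to reach a prescribed effectivity. The estimator may be nonlinear and randomized, and its offline stage is unrestricted. Consider equations with $Q$ affine terms, singular values in a known interval $[1,\kappa]$, and residuals in a space of dimension $d$. For fixed $1<\rho<\kappa$ and a fixed failure probability per query, effectivity $\rho$ requires of the order of $dQ^m$ bits, and this suffices up to a logarithmic factor. Here $m$ is the integer part of $\operatorname{artanh}(1/\rho)/\operatorname{artanh}(1/\kappa)$, a quotient we assume is not an integer. The optimum is attained by an estimator built from Gaussian dual vectors. We prove corresponding results for symmetric coercive problems and for a fixed number of trigonometric parameters. Finally, we show that for two-dimensional heat conduction with $2k+2$ materials in a worst-case geometry, a Galerkin reduced model needs size exponential in $k$ to improve on the classical effectivity bound by more than a factor of order $k$.

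## 1. Introduction

Reduced order models replace a large parameter-dependent equation by a small one that can be solved for many parameter values. The reduced basis (RB) method [18] does so in two stages: an expensive offline stage stores a moderate amount of data, and an online stage answers each query from these data alone. To be of use in design or uncertainty quantification, the answer has to come with an error estimate computed from the same data.

The classical estimate divides the dual norm of the residual by a stability constant. Its effectivity, the ratio of estimated to true error, can be as large as the condition number $\kappa$, or $\sqrt\kappa$ in the energy norm. Much work has gone into removing this factor by means of hierarchical estimators [13], auxiliary reduced problems [5], parameter-dependent preconditioners [2, 21] and learned error models [10]. Building on [4], Smetana, Zahm and Patera [19] test the residual against a few solutions of dual problems with Gaussian right-hand sides. With exact dual solutions their estimator is sharp with high probability and contains no stability constant. The dual solutions must however be reduced as well. Small dual spaces sufficed in the experiments of [19], but no bound on their dimension is proved there. This leaves a basic question open: what does a sharp estimator cost, and could another construction do better?

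In this paper we answer this question for worst-case storage. There is a sequence of critical effectivities $\rho_0\ge\rho_1\ge\dots$, explicit for the usual norms, in which $\rho_0$ is the classical value. Each time the effectivity passes one of them, the necessary storage is multiplied by the number $Q$ of affine terms. For inf-sup stable problems $\rho_m\approx\kappa/(m+1)$, so storage of a fixed polynomial order in $Q$ gains only a fixed factor. A reliable estimator with too little storage is pessimistic on almost all test queries of some problem, even if it knows the exact stability constants. Conversely, given an enclosure of the spectrum, a variant of the estimator of [19] attains the optimum independently of the mesh. The obstruction also occurs, up to constants, for scalar heat conduction in finely structured composites.

To derive these results we approximate the squared error by a polynomial of degree $2m$ in the operator. The Gaussian map allows us to store only factors of degree $m$. For the lower bound, the same approximation problem yields two tridiagonal matrices that differ in one entry. We let the parameter route the residual to one of many copies of them, so that the estimator has to remember which copy is which.

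Several ingredients are known. Error bounds through moments and Jacobi matrices are the subject of [12], and Gaussian sketches of the residual are used in [1]. Polynomial inapproximability yields lower bounds on the number of matrix-vector products for a single linear system [7, 9, 17]. Closest in technique are Montanaro and Shao [16], who combine dual polynomials, tridiagonal matrices and Feynman's clock construction to bound the query complexity of matrix functions. These results restrict access to one matrix. In our setting offline access is free, and what is restricted is the data kept about a whole family. Our information-theoretic step is a variant of the standard bound for the index problem [14]. For high-contrast diffusion, robust RB approximation is studied in [8], and Li [15] shows that locally computable finite element estimators cannot be robust. We assume no locality. We are not aware of earlier matching bounds between storage and effectivity.

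Section 2 introduces the model and states the optimal trade-off. Section 3 constructs the estimator and Section 4 gives the lower bounds. Section 5 treats heat conduction, and Section 6 concludes. All proofs are in Appendix A.

## 2. Error estimators for parameter-dependent equations

### 2.1. Equations and error measures

Consider

$$A(\mu)u(\mu)=f(\mu),\qquad A(\mu)=\sum_{q=1}^Q\theta_q(\mu)A_q,\qquad \mu\in\mathcal P .$$

The *parametrization* consists of a compact set $\mathcal P$ and continuous real functions $\theta_q$. The matrices $A_q\in\mathbb R^{N\times N}$ are symmetric and are written in a basis that is orthonormal for the norm of the solution space $X$.

Suppose that $\widetilde u(\mu)$ lies in a space of dimension $n$ and that $f$ has $Q_f$ affine terms. Then the residual $r=f(\mu)-A(\mu)\widetilde u(\mu)$ lies in a fixed space of dimension $d\le Q_f+Qn$. We write $r=R\xi$, where $R\in\mathbb R^{N\times d}$ has orthonormal columns. The coordinates $\xi$ are available online, as in [3].

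We assume that the spectrum of $A(\mu)$ lies, for all $\mu\in\mathcal P$, in a known finite union $\Omega$ of nondegenerate compact intervals. For a continuous function $g:\Omega\to(0,\infty)$, the quantity to be estimated is

$$E(\mu,\xi)=\big(r^Tg(A(\mu))\,r\big)^{1/2},\qquad r=R\xi .$$

Table 1 lists the two main cases, with $\kappa>1$. The choice $\Omega=[1,\kappa]$, $g=\lambda^{-2}$ gives the $X$-norm error of a coercive problem.

| Problem and target error | $\Omega$ | $g(\lambda)$ | $\rho_0$ | $\rho_m$ |
|---|---|---|---|---|
| inf-sup stable, $X$-norm | $[-\kappa,-1]\cup[1,\kappa]$ | $\lambda^{-2}$ | $\kappa$ | $\coth\big((m+1)\operatorname{artanh}\kappa^{-1}\big)$ |
| coercive, energy norm | $[1,\kappa]$ | $\lambda^{-1}$ | $\sqrt\kappa$ | $\coth\big((2m+1)\operatorname{artanh}\kappa^{-1/2}\big)$ |

*Table 1. Error measures and their critical effectivities, defined in (1).*

The first row includes nonsymmetric matrices with singular values in $[1,\kappa]$. One replaces $A$ by $\begin{pmatrix}0&A\\A^T&0\end{pmatrix}$ and $r$ by $(r,0)$.

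### 2.2. Offline/online estimators

Fix the parametrization, $\Omega$, $g$ and $d$. An *instance* is a tuple $(A_1,\dots,A_Q,R)$ as above, with arbitrary $N$. A *query* is a pair $(\mu,\xi)$.

**Definition 2.1.** An *$s$-bit estimator*, $s\ge1$, consists of

- a random seed $\omega$, independent of the instance;
- an offline map that produces $W\in\{0,1\}^s$ from the instance and $\omega$;
- an online map that produces a number $\Delta$ from $(W,\omega,\mu,\xi)$.

Both maps are arbitrary measurable functions. Given $0<\delta<1/2$, the estimator is *reliable* if $\mathbb P\{\Delta\ge E\}\ge1-\delta$ for every instance and query. It has *effectivity* $\rho$ if $\mathbb P\{E\le\Delta\le\rho E\}\ge1-\delta$ for every instance and query.

After rescaling, a two-sided bound $w^{-1}E\le\Delta\le wE$ corresponds to $\rho=w^2$. A guarantee for a finite set $\mathcal S$ of queries at once follows by replacing $\delta$ with $\delta/\#\mathcal S$. Estimators that store exact real numbers are discussed in Remark 4.5.

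### 2.3. The optimal trade-off

For $m\ge0$ define the *critical effectivity*

$$\rho_m=\min\{\rho\ge1:\ g\le p\le\rho^2g\text{ on }\Omega\text{ for some real polynomial }p\text{ of degree}\le 2m\}.\tag{1}$$

**Proposition 2.2.** In the settings of Table 1, $\rho_m$ has the values listed there, and

$$\frac{\rho_0}{2m+1}\le\rho_m\le1+\frac{\rho_0}{m+1}.$$

The optimal polynomial is positive on all of $\mathbb R$ in the coercive case, and also in the inf-sup stable case if $m$ is even.

By the *trigonometric parametrization* with $P$ parameters we mean $\mathcal P=[0,2\pi]^P$ with the coefficient functions $1,\cos\mu_q,\sin\mu_q$, $1\le q\le P$.

**Theorem 2.3.** Fix $0<\delta<1/2$.

(i) Let $m\ge1$ and $\rho_m<\rho<\rho_{m-1}$. Let $S$ be the least $s$ such that every parametrization with $Q$ terms admits an $s$-bit estimator with effectivity $\rho$. Then, for all $d\ge1$ and $Q\ge m$,

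$$c\,d\,Q^m\le S\le C\,d\,Q^m\log(2dQ),$$

where $c,C>0$ depend only on $\Omega,g,\rho,\delta$.

(ii) Consider either setting of Table 1 with the trigonometric parametrization, and let $2\le\rho<\rho_0$. The least number $S$ of bits needed for effectivity $\rho$ satisfies

$$c\,d\,(\rho_0/\rho)^P\le S\le C\,d\,(\rho_0/\rho)^P\log(d\kappa),$$

where $c,C>0$ depend only on $P$ and $\delta$.

For inf-sup stable problems the condition in (i) reads

$$m<\frac{\operatorname{artanh}(1/\rho)}{\operatorname{artanh}(1/\kappa)}<m+1.$$

For instance, for $\kappa=100$ the effectivities $60$, $40$ and $30$ cost $dQ$, $dQ^2$ and $dQ^3$ bits, up to constants and a logarithm. Part (ii) shows that, even with one parameter, storage and effectivity cannot both be bounded independently of $\kappa$.

## 3. A randomized dual estimator of optimal size

Let $p$ attain the minimum in (1). Factor it over $\mathbb C$ as $p=p_1p_2$ with $\deg p_l\le m$, and let $\Gamma\ge1$ satisfy $\Gamma^{-1}\le|p_1/p_2|\le\Gamma$ on $\Omega$. Such a $\Gamma$ exists because $p$ has no zero in $\Omega$. If $p>0$ on $\mathbb R$, we take $p_2=\overline{p_1}$ and $\Gamma=1$.

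Draw independent vectors $Z_1,\dots,Z_K\sim\mathcal N(0,I_N)$ and define

$$Y_i^{(l)}(\mu)=p_l(A(\mu))Z_i,\qquad 
\widehat E^{\,2}=\frac1K\sum_{i=1}^K\operatorname{Re}\Big[\big(Y_i^{(1)}(\mu)^Tr\big)\big(Y_i^{(2)}(\mu)^Tr\big)\Big].\tag{2}$$

When $p_2=\overline{p_1}$, this is a sum of squares of $2K$ real dual functionals, as in [19]. The dual vectors are not required to be close to $A(\mu)^{-T}Z_i$. Only their covariance matters.

Let $\Pi_m$ be the space of functions on $\mathcal P$ that are polynomials of degree at most $m$ in $\theta_1,\dots,\theta_Q$, and let $D_m=\dim\Pi_m\le\binom{Q+m}{m}$. Choose nodes $\mu^1,\dots,\mu^{D_m}$ that maximize the modulus of the interpolation determinant of $\Pi_m$. By Cramer's rule the Lagrange functions satisfy $|\ell_\nu|\le1$. They depend on the parametrization only, and

$$Y_i^{(l)}(\mu)^Tr=\sum_{\nu=1}^{D_m}\ell_\nu(\mu)\,\big(R^TY_i^{(l)}(\mu^\nu)\big)^T\xi .\tag{3}$$

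The offline stage stores rounded values of the vectors $R^TY_i^{(l)}(\mu^\nu)\in\mathbb C^d$. The online stage evaluates (2) by means of (3) and returns

$$\Delta=\Big(\frac{\max\{\widehat E^{\,2},0\}}{1-\varepsilon/5}\Big)^{1/2}.$$

**Theorem 3.1.** Let $0<\varepsilon\le1$ and $K=\lceil C\,\Gamma^2\varepsilon^{-2}\log(4/\delta)\rceil$, where $C$ is a sufficiently large absolute constant. For every parametrization, this estimator has effectivity $(1+\varepsilon)\rho_m$. It stores at most $4KdD_m$ real numbers of $O(\log(KdD_m\rho_0/\delta))$ bits each.

The dual space has dimension at most $4KD_m$, independently of $N$ and of the primal space. By contrast, the additive bound of [19] asks for a relative dual residual of order $N^{-1/2}$. The Gaussian map also halves the degree: tabulating $R^Tp(A(\mu))R$ directly would take of the order of $d^2D_{2m}$ numbers.

## 4. Lower bounds for arbitrary estimators

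### 4.1. Small estimators are pessimistic

We use two parametrizations, each with a set of $M$ test queries.

**(a) Many terms.** Let $Q=(m+1)B$ and $\theta(\mu)=\mu$. The set $\mathcal P$ consists of the vertices of a product of $m+1$ probability simplices in $\mathbb R^B$. If $\Omega$ is an interval, $\mathcal P$ may also be the whole product. The test queries pair a vertex with a coordinate vector $\xi=e_i$, so that $M=dB^{m+1}$.

**(b) Few parameters.** Take the trigonometric parametrization and put $B=2\lfloor m/P\rfloor+1$. The test queries pair a point of $\frac{2\pi}B\{0,\dots,B-1\}^P$ with $\xi=e_i$, so that $M=dB^P$.

**Theorem 4.1.** Let $m\ge0$. In either case, for every reliable $s$-bit estimator there is an instance such that

$$\mathbb P\{\Delta\ge\rho_mE\}\ \ge\ 1-\delta-2(s/M)^{1/3}.\tag{4}$$

The probability is over the seed and a uniformly drawn test query. In particular, any effectivity $\rho<\rho_m$ requires $s\ge(\tfrac12-\delta)^3M$.

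In the settings of Table 1, the extreme singular values of this instance are exactly $1$ and $\kappa$ for all $\mu\in\mathcal P$.

The proof rests on two lemmas.

**Lemma 4.2.** If $\rho_m>1$, there are symmetric tridiagonal matrices $J_0,J_1$, indexed by $0,\dots,m$, that have spectra in $\Omega$, differ only in their last diagonal entry, and satisfy

$$e_0^Tg(J_1)e_0=\rho_m^2\;e_0^Tg(J_0)e_0 .$$

**Lemma 4.3.** Let $b_1,\dots,b_M$ be independent bits, each equal to $1$ with probability $\eta\in(0,1/2]$, and let $\omega$ be independent of them. Suppose that $W=W(b,\omega)$ takes at most $2^s$ values for each $\omega$, and that $F_1,\dots,F_M\in\{0,1\}$ are functions of $(W,\omega)$. Then, for an independent uniform index $x$,

$$\mathbb P\{F_x=1,\ b_x=0\}\ \ge\ \mathbb P\{F_x=1\mid b_x=1\}-\eta-\sqrt{s/(\eta M)} .$$

For $B=2$ the instances in case (a) have $Q=2(m+1)$ terms and dimension $N\le(m+1)d\,2^m+2$. Thus with $O(\log N)$ terms, an effectivity below $\rho_m$ requires at least of the order of $N/\log N$ bits.

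### 4.2. Reduced basis approximations

The residuals in Theorem 4.1 can be produced by accurate Galerkin approximations with a single right-hand side.

**Proposition 4.4.** Consider either setting of Table 1. Let $m\ge0$, $\rho<\rho_m$, $n,B\ge1$ and $Q=(m+2)B+1$. There are a family of equations with $Q$ terms and constant $f$, a reduced space of dimension $n$, and $M=nB^{m+2}$ test parameters with the following properties.

1. The relative error of the Galerkin approximation is below any prescribed positive tolerance.
2. The reduced systems and the residuals are the same for all members of the family.
3. Every $s$-bit estimator that is reliable for these Galerkin approximations satisfies (4), with $\rho$ in place of $\rho_m$, for some member.

Since $d\le nQ+1$, Theorem 3.1 matches this bound. For RB approximations with constant $f$ and fixed $\rho_m<\rho<\rho_{m-1}$, the worst-case storage is therefore of order $nQ^{m+1}$, up to a logarithm, when the residual coordinates are given.

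**Remark 4.5 (Exact arithmetic).** Suppose that the offline stage stores $\sigma$ real numbers. Suppose also that, for each seed, query and threshold $t$, the test $\Delta\ge t$ is decided by the signs of at most $L$ polynomials of degree at most $L$ in these numbers. By Warren's bound (see [11]), $h\ge\sigma$ polynomials of degree at most $L$ in $\sigma$ variables have at most $(8eLh/\sigma)^\sigma$ sign patterns. The outcomes of $M$ such tests therefore take at most $(8eL^2M)^\sigma$ values.

Our proofs use the stored data only through these outcomes. Hence all lower bounds, including Theorem 5.1 below, hold with $s=\sigma\log_2(8eL^2M)$. This covers the fast-to-evaluate estimator of [19] with any dual space. Its square is a rational function of the stored reduced matrices, of degree linear in the reduced dimensions.

## 5. Benchmark: multi-material heat conduction

We now turn to a thermal block problem. For $k\ge1$ let $\mathcal D=(-2,2)\times(3^{-k-1},1)$, with coordinates $(z,y)$, and let $X=\{v\in H^1(\mathcal D):v=0\text{ on }z=2\}$. A *geometry* is a partition of $\mathcal D$ into $2k+2$ materials, each a finite union of polygons. For $\mu\in[1,\kappa]^{2k+2}$, the conductivity $a_\mu$ equals $\mu_q$ in material $q$. The temperature $u(\mu)\in X$ solves

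$$\int_{\mathcal D}a_\mu\nabla u(\mu)\cdot\nabla v=f(v):=2\int_{1/2}^1v(-2,y)\,dy\qquad\forall v\in X .$$

We write $\|v\|_\mu^2=\int_{\mathcal D} a_\mu|\nabla v|^2$.

Here the method also chooses the reduced space. From the geometry and a seed, its offline stage produces a space $\widetilde X\subset X$ of dimension at most $n$, and $s$ bits. Its online stage computes $\Delta$ from these bits, the seed and $\mu$. Any reduced matrices that it uses count towards $s$. The target is $E=\|u(\mu)-\widetilde u(\mu)\|_\mu$, where $\widetilde u(\mu)\in\widetilde X$ is the Galerkin approximation.

**Theorem 5.1.** There is an absolute constant $C$ with the following property. For all $k\ge1$ and $\kappa>1$ there are a finite family of geometries and $2^k$ test parameters such that the following holds. If a method with $n,s\le2^{k/4}$ satisfies $\mathbb P\{\Delta\ge E\}\ge1-\delta$ for each of these geometries and parameters, then for one of the geometries

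$$\mathbb P\Big\{\Delta\ge\frac{\sqrt\kappa}{Ck}\,E\Big\}\ \ge\ 1-\delta-Ck\,2^{-k/4}.$$

The probability is over the seed and a uniformly drawn test parameter. The same holds if $X$ is replaced by any conforming finite element space that contains the piecewise linear functions $v_x$ of Section A.8.

The classical estimator has effectivity at most $\sqrt\kappa$ on this problem. In the worst case over geometries, a method can thus improve on it only by a factor logarithmic in its own size.

Exponential size is also sufficient. On any finite element discretization, Theorem 3.1 with $m=k$ gives effectivity $O(1+\sqrt\kappa/k)$ with $D_m\le2^{3k+2}$.

## 6. Conclusions

We have identified the worst-case storage that an error estimator for affinely parametrized equations needs for a given effectivity. Away from the critical values (1), the exponent of $Q$ is determined exactly, and an estimator with Gaussian dual vectors attains it. In this sense the construction proposed in [19] is the right one. However, neither it nor any other estimator can be both small and sharp uniformly in the condition number.

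The lower bounds concern storage, and so they constrain online time only for methods that read all of their data. The upper bound uses a known enclosure of the spectrum. The exact exponents are attained by matrix families, while for heat conduction we obtained the exponential rate up to constants, in geometries with exponentially many pieces. None of this conflicts with the small dual spaces observed in [19]. It shows that a theorem explaining them has to use more than affine structure and stability.

## Appendix A. Proofs

Let

$$\vartheta=\min_{\deg p\le2m}\ \max_\Omega|1-p/g| .$$

A small positive constant $p$ shows that $\vartheta<1$. Rescaling $p$ shows that the minimum in (1) is attained and that

$$\rho_m^2=\frac{1+\vartheta}{1-\vartheta}.\tag{5}$$

### A.1. Proof of Proposition 2.2

In the inf-sup stable case we may replace $p$ by its even part, and we put $t=\lambda^2$ and $j=m+1$. In the coercive case we put $t=\lambda$ and $j=2m+1$. In both cases $t$ ranges over $[1,\rho_0^2]$, with $\rho_0$ as in Table 1. Moreover, $1-p/g$ ranges over all polynomials in $t$ of degree at most $j$ that equal $1$ at $t=0$.

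The minimizer is the scaled Chebyshev polynomial $T_j(h(t))/T_j(h(0))$, where $h(t)=(\rho_0^2+1-2t)/(\rho_0^2-1)$. With $a=\operatorname{artanh}(1/\rho_0)$ we have $h(0)=\cosh 2a$. Hence $\vartheta=1/\cosh(2ja)$, and (5) gives $\rho_m=\coth(ja)$. The two inequalities follow from $\tanh(ja)\le j\tanh a$, $\coth x\le1+1/x$ and $a\ge1/\rho_0$.

If $j$ is odd, then $T_j(h(0))-T_j(h(t))$ has the sign of $t$ for all real $t$ and has a simple zero at $t=0$. The polynomial $p$ is a positive multiple of this difference divided by $t$, so it is positive on $\mathbb R$. ∎

### A.2. Proof of Theorem 3.1

Fix a query with $\xi\ne0$ and put $G=r^Tp(A(\mu))r$. By (1), $E^2\le G\le\rho_m^2E^2$.

*Sampling.* Since $A(\mu)$ is symmetric, every summand in (2) has mean $r^Tp_1(A(\mu))p_2(A(\mu))r=G$. On $\Omega$ we have $|p_l|^2\le\Gamma p$. The real and imaginary parts of $Y_i^{(l)}(\mu)^Tr$ are therefore centered Gaussian variables of variance at most $\Gamma G$. Each summand is a difference of two products of such variables, so its subexponential norm is $O(\Gamma G)$. Bernstein's inequality [20, Section 2.8] gives, before rounding,

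$$\mathbb P\{|\widehat E^{\,2}-G|>\varepsilon G/10\}\le2\exp(-cK\varepsilon^2/\Gamma^2)\le\delta/2 .$$

*Rounding.* Let $p_{\min},p_{\max}$ be the extrema of $p$ on $\Omega$. Since $\rho_0^2=\max g/\min g$ and $\rho_m\le\rho_0$, we have $p_{\max}/p_{\min}\le\rho_0^4$.

Each of the $2KdD_m$ complex numbers to be stored has second moment at most $\Gamma p_{\max}$. By Markov's inequality, with probability at least $1-\delta/2$ all of them have modulus at most

$$H=(4KdD_m\Gamma p_{\max}/\delta)^{1/2}.$$

If this fails we store zeros. Otherwise we round each number with error at most

$$h=\frac{\varepsilon p_{\min}}{30\,dD_m^2H}\le H .$$

By (3), each factor in (2) is bounded by $D_m\sqrt d\,H\|\xi\|$ and changes by at most $D_m\sqrt d\,h\|\xi\|$. Thus $\widehat E^{\,2}$ changes by at most

$$3dD_m^2Hh\|\xi\|^2=\varepsilon p_{\min}\|\xi\|^2/10\le\varepsilon G/10 .$$

The word length is $O(\log(H/h))$, which has the stated order because $K\ge\Gamma/\varepsilon$.

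With probability at least $1-\delta$, the computed value of $\widehat E^{\,2}$ is within $\varepsilon G/5$ of $G$. Then $G\le\Delta^2\le(1+\varepsilon)G$, which proves the claim. ∎

### A.3. Proof of Lemma 4.2

Let $p$ attain $\vartheta>0$. The functions $\lambda^i/g(\lambda)$, $0\le i\le2m$, form a Haar system. By the alternation theorem, which holds on closed subsets of an interval [6, Chapter 3], there are points $\lambda_0<\dots<\lambda_{2m+1}$ in $\Omega$ at which $p/g$ takes the values $1\pm\vartheta$ alternately.

The divided difference weights $w_i=\prod_{j\ne i}(\lambda_i-\lambda_j)^{-1}$ alternate in sign, and $\sum_iw_iq(\lambda_i)=0$ whenever $\deg q\le2m$. Put masses $|w_i|$ on the $m+1$ points where $p/g=1+\vartheta$ to obtain a measure $\nu_0$, and on the other $m+1$ points to obtain $\nu_1$. These measures have equal moments up to order $2m$. In particular they have equal mass, which we normalize to one. Integrating $p$ gives

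$$(1+\vartheta)\int g\,d\nu_0=(1-\vartheta)\int g\,d\nu_1 .\tag{6}$$

Both measures induce the same inner product on polynomials of degree at most $m$. Its orthonormal polynomials $\phi_0=1,\phi_1,\dots,\phi_m$ form a basis of $L^2(\nu_0)$ and of $L^2(\nu_1)$. Let

$$(J_b)_{ij}=\int\lambda\,\phi_i\phi_j\,d\nu_b,\qquad b=0,1 .$$

This is the matrix of multiplication by $\lambda$. It is tridiagonal, its spectrum is the support of $\nu_b$, and $e_0^Tg(J_b)e_0=\int g\,d\nu_b$. All entries except $(m,m)$ involve only moments of order at most $2m$, so they do not depend on $b$. Equations (5) and (6) complete the proof. ∎

### A.4. Proof of Lemma 4.3

Let $I$ denote mutual information in natural units. Data processing and the independence of the bits give

$$\sum_{x=1}^MI(b_x;F_x)\le\sum_{x=1}^MI(b_x;W,\omega)\le I(b;W,\omega)=I(b;W\mid\omega)\le s .$$

For fixed $x$ put $\pi_{x,\beta}=\mathbb P\{F_x=1\mid b_x=\beta\}$. Pinsker's inequality, applied to the two conditional laws of $F_x$ and their mixture, yields

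$$I(b_x;F_x)\ge2\eta(1-\eta)(\pi_{x,1}-\pi_{x,0})^2\ge\eta(\pi_{x,1}-\pi_{x,0})^2 .$$

By the Cauchy–Schwarz inequality, the average of $|\pi_{x,1}-\pi_{x,0}|$ over $x$ is at most $\sqrt{s/(\eta M)}$. It remains to average the inequality $\mathbb P\{F_x=1,b_x=0\}=(1-\eta)\pi_{x,0}\ge\pi_{x,0}-\eta$. ∎

### A.5. Proof of Theorem 4.1

If $\rho_m=1$, then (4) follows from reliability. Otherwise take $J_0,J_1$ from Lemma 4.2. Denote their common diagonal entries by $\alpha_0,\dots,\alpha_{m-1}$, their off-diagonal entries by $\beta_1,\dots,\beta_m$, and their last diagonal entries by $\alpha^{(0)},\alpha^{(1)}$. Put $E_b=(e_0^Tg(J_b)e_0)^{1/2}$, so that $E_1=\rho_mE_0$.

*The routing matrix.* Let $\mathcal G$ be a finite abelian group, and let $\mathcal H=\mathbb R^d\otimes\mathbb R^{\mathcal G}$ with basis $e_i\otimes e_y$. Let $U_1,\dots,U_m$ be orthogonal matrices on $\mathcal H$. Let $\Lambda$ be diagonal with entries $\alpha^{(c(i,y))}$, where $c(i,y)\in\{0,1\}$. Define a symmetric block tridiagonal matrix $A$ on $\mathcal H^{m+1}$ by

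$$A_{jj}=\alpha_jI\quad(j<m),\qquad A_{mm}=\Lambda,\qquad A_{j,j-1}=\beta_jU_j .\tag{7}$$

Put $T_m=I$, $T_{j-1}=T_jU_j$ and $T=\operatorname{diag}(T_0,\dots,T_m)$. Then $TAT^T$ has the form (7) with all $U_j=I$. It is thus the direct sum of the matrices $J_{c(i,y)}$, and the spectrum of $A$ lies in $\Omega$.

Let the $i$-th column of $R$ be $e_i\otimes e_0$, placed in block $0$. If $U_m\cdots U_1(e_i\otimes e_0)=e_i\otimes e_y$, then $TRe_i$ is the first basis vector of the summand $(i,y)$. The error for $\xi=e_i$ is then $E_{c(i,y)}$.

We now attach an arbitrary bit $b_x$ to each test query $x$ and build an instance whose error at $x$ is $E_{b_x}$.

*Case (a).* Write $\mu=(\mu_{j,z})$ with $1\le j\le m+1$ and $z\in\mathbb Z_B$. Let $\mathcal G=\mathbb Z_B^m$, and let $S_j$ be the cyclic shift of the $j$-th coordinate. Vertices correspond to pairs $(y,z)\in\mathcal G\times\mathbb Z_B$. Set

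$$U_j=\sum_z\mu_{j,z}S_j^z,\qquad \Lambda=\sum_z\mu_{m+1,z}\operatorname{diag}_{(i,y)}\alpha^{(b_{i,y,z})} .$$

Since $\sum_z\mu_{1,z}=1$, the matrix (7) is linear in $\mu$. At the vertex $(y,z)$ the $U_j$ are orthogonal, their product is the shift by $y$, and the error for $\xi=e_i$ is $E_{b_{i,y,z}}$. If $\Omega$ is an interval, the spectral enclosure extends to convex combinations of the vertices.

*Case (b).* Let $\ell=\lfloor m/P\rfloor$, so that $B=2\ell+1$, and let $\mathcal G=\mathbb Z_B^P$. In the real Fourier basis, the cyclic shift of $\mathbb R^{\mathbb Z_B}$ fixes one line and rotates $\ell$ planes by the angles $2\pi\nu/B$, $1\le\nu\le\ell$.

For $1\le t\le\ell$, let $O_t(\varphi)$ rotate the planes with $\nu\ge t$ by $\varphi$ and fix their orthogonal complement. This matrix is orthogonal and affine in $(\cos\varphi,\sin\varphi)$. The product $O_\ell(\varphi)\cdots O_1(\varphi)$ rotates plane $\nu$ by $\nu\varphi$. For $\varphi=2\pi z/B$ it is therefore the shift by $z$.

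As the $U_j$ take the $P\ell\le m$ matrices $O_t(\mu_q)$, acting on the $q$-th coordinate of $\mathcal G$, followed by identities. Put $c(i,y)=b_{i,y}$. The spectrum lies in $\Omega$ for all $\mu$, and the error at $(2\pi y/B,e_i)$ is $E_{b_{i,y}}$.

In the settings of Table 1 we append in both cases the constant block $\operatorname{diag}(1,\kappa)$, which fixes the extreme singular values.

*Conclusion.* Let $\eta=(s/M)^{1/3}$. If $\eta>1/2$, then (4) is trivial. Otherwise draw the bits as in Lemma 4.3, and let $F_x=1$ if and only if $\Delta\ge E_1$ at the query $x$. The test queries do not depend on $b$, so $F_x$ is a function of $(W,\omega)$.

Reliability gives $\mathbb P\{F_x=1\mid b_x=1\}\ge1-\delta$. By Lemma 4.3, the event $\{F_x=1,b_x=0\}$ has probability at least $1-\delta-2\eta$. On this event $\Delta\ge\rho_mE$. Hence some fixed $b$ satisfies (4).

For an estimator with effectivity $\rho<\rho_m$, the left side of (4) is at most $\delta$. This gives $s\ge(\frac12-\delta)^3M$. ∎

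### A.6. Proof of Theorem 2.3

(i) For the lower bound apply Theorem 4.1(a) with $m-1$ in place of $m$ and $B=\lfloor Q/m\rfloor\ge Q/(2m)$. Unused coefficient functions are set to zero. For the upper bound apply Theorem 3.1 with $\varepsilon=\min\{1,\rho/\rho_m-1\}$ and $D_m\le(Q+1)^m$.

(ii) For the lower bound let $m\ge0$ be the largest integer with $2m+1<\rho_0/\rho$. Proposition 2.2 gives $\rho_m>\rho$. Theorem 4.1(b) applies with $B\ge(m+1)/P\ge\rho_0/(3P\rho)$.

For the upper bound let $m$ be the least even integer with $m+1\ge4\rho_0/\rho$. Then $\Gamma=1$ and $\rho_m\le1+\rho/4\le3\rho/4$. Apply Theorem 3.1 with $\varepsilon=1/3$ and $D_m\le(2m+1)^P$. ∎

### A.7. Proof of Proposition 4.4

The formulas in Table 1 are continuous in $\kappa$. We can therefore choose $1<\kappa_1<\kappa_2<\kappa$ such that the value of $\rho_m$ for the condition number $\kappa_2/\kappa_1$ exceeds $\rho$. Take the family of case (a) in Section A.5 for this condition number with $d=nB$, multiply it by $\kappa_1$, and call it $A'$. Denote the columns of its matrix $R$ by $r_{i,z}$, where $1\le i\le n$ and $z\in\mathbb Z_B$.

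Add one simplex of parameters $(\mu_{0,z})_z$ and one scalar parameter $\tau\in[0,(\kappa_2-\kappa_1)/n]$. Put

$$L(\tau)=\operatorname{diag}(\kappa_1+j\tau)_{j=1}^n,\qquad c(\tau)=L(\tau)^{-1}\mathbf 1 .$$

Choose distinct positive values $\tau_1,\dots,\tau_n$. The vectors $c(\tau_i)$ form a rescaled Cauchy matrix and are thus linearly independent. Define linear maps $C_z$ by $C_zc(\tau_i)=r_{i,z}$, let $C(\mu)=\sum_z\mu_{0,z}C_z$, and set, for $t>0$,

$$A=\begin{pmatrix}L(\tau)&tC(\mu)^T\\ tC(\mu)&A'\end{pmatrix},\qquad f=\begin{pmatrix}\mathbf 1\\0\end{pmatrix}.$$

This family has $(m+2)B+1$ terms. For small $t$ its spectrum lies in $\Omega$.

The Galerkin approximation in the first block is $(c(\tau),0)$, with residual $(0,-tC(\mu)c(\tau))$. Neither the reduced system nor the residual depends on the bits in $A'$, and the relative error is $O(t)$.

The test parameters combine a value $\tau_i$ with a vertex. At such a parameter the residual is $(0,-t\,r_{i,z})$, so the test parameters correspond one to one to the test queries of $A'$. As $t\to0$, the error divided by $t$ tends to the corresponding error for $A'$.

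There are finitely many bit strings and test parameters. Hence, for small $t$, the least error $E_*$ that occurs with $b_x=1$ exceeds $\rho$ times the largest error that occurs with $b_x=0$. The last step of Section A.5 now applies with the threshold $E_*$. ∎

### A.8. Proof of Theorem 5.1

The parameter selects a poorly conducting crack from a binary tree. The geometry decides whether this crack reaches the bottom of the domain.

*Step 1: the geometries.* Let $y_j=3^{-j}$, and call $\{y_j\le y\le y_{j-1}\}$ layer $j$, for $1\le j\le k+1$. For $x\in\{-1,1\}^k$ let $\gamma_x(y)$ be the continuous function with $\gamma_x(1)=0$, slope $x_j$ in layer $j\le k$, and slope $0$ in layer $k+1$. Define the crack

$$\mathcal C_x=\{(z,y):|z-\gamma_x(y)|\le y/2\}.$$

Let $\mathcal C_{x,j}$ be its part in layer $j$, and let $\mathcal T_x=\mathcal C_{x,k+1}$ be its tip. If $x$ and $x'$ first differ at position $i$, then for $y\le y_i$

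$$|\gamma_x(y)-\gamma_{x'}(y)|\ge2(y_{i-1}-y_i)-2(y_i-y)\ge4y .\tag{8}$$

In particular the tips are disjoint.

For $j\le k$ let $\mathcal L_j^\pm$ be the union of all $\mathcal C_{x,j}$ with $x_j=\pm1$. Given bits $b=(b_x)$, the materials are

- the $2k$ sets $\mathcal L_j^+\setminus\mathcal L_j^-$ and $\mathcal L_j^-\setminus\mathcal L_j^+$;
- the union $\mathcal D_0$ of all $\mathcal L_j^+\cap\mathcal L_j^-$ and all tips $\mathcal T_x$ with $b_x=1$;
- the rest of $\mathcal D$.

The test parameter associated with $x$ gives conductivity $1$ to $\mathcal D_0$ and to the sets $\mathcal L_j^{x_j}\setminus\mathcal L_j^{-x_j}$. It gives conductivity $\kappa$ to all other materials.

Fix $x$ and let $\mu$ be this parameter. The set $\{a_\mu=1\}$ consists of $\mathcal C_x\cap\{y\ge y_k\}$, of $\mathcal T_x$ if $b_x=1$, and of pieces $\mathcal C_{x',j}$ for which $x'$ first differs from $x$ at some $i<j$. By (8), these other pieces lie in

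$$\{y\le1/3,\ |z-\gamma_x(y)|\ge7y/2\}.\tag{9}$$

*Step 2: a flux around the crack.* Let

$$\chi(t)=\min\{1,(2-2t)_+\},\qquad \zeta(y)=\min\Big\{1,\frac{y-y_{k+1}}{y_k-y_{k+1}}\Big\},$$

and define the stream function

$$\psi(z,y)=\max\Big\{(2y-1)_+,\ \zeta(y)\,\chi\Big(\frac{|z-\gamma_x(y)|}{y}\Big)\Big\}.$$

The second function in the maximum is supported in $\{|z-\gamma_x(y)|\le y\}\subset\{|z|\le1\}$, and its gradient is $O(1/y)$. Therefore

$$\int_{\mathcal D}|\nabla\psi|^2=O(k),\qquad \int_{\mathcal T_x}|\nabla\psi|^2=O(1).$$

Moreover $\psi=1$ on $\mathcal C_x\cap\{y\ge y_k\}$, and $\psi=0$ on the set (9). So $\nabla\psi$ vanishes almost everywhere on $\{a_\mu=1\}\setminus\mathcal T_x$.

The function $\psi$ is Lipschitz, is constant on the top side and on the bottom side, and equals $(2y-1)_+$ on the left side. Integration by parts for smooth $v$, followed by density, gives

$$f(v)=\int_{\mathcal D}(\partial_z\psi\,\partial_yv-\partial_y\psi\,\partial_zv)\qquad\forall v\in X .$$

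By the Cauchy–Schwarz inequality there is an absolute constant $C_0\ge1$ such that

$$|f(v)|\le C_0\sqrt{k/\kappa}\,\|v\|_\mu+C_0\,b_x\|\nabla v\|_{L^2(\mathcal T_x)}\qquad\forall v\in X.\tag{10}$$

*Step 3: a jump across the crack.* Let $v_x$ equal $1$ to the left of $\mathcal C_x$ and $0$ to its right. Cut each trapezoid $\mathcal C_{x,j}$ along a diagonal and interpolate the corner values linearly on the two triangles. Then $v_x\in X$ and $f(v_x)=1$.

Up to translation and dilation there are only three trapezoids, and the Dirichlet integral is invariant under both operations. After enlarging $C_0$, we obtain $\|v_x\|_\mu\le C_0\sqrt k$ whenever $b_x=1$.

*Step 4: the Galerkin error.* The norms $\|u(\mu)\|_\mu$ and $\|\widetilde u(\mu)\|_\mu$ are the suprema of $f(v)/\|v\|_\mu$ over $X$ and $\widetilde X$, respectively. Also

$$\|u(\mu)\|_\mu-\|\widetilde u(\mu)\|_\mu\le E\le\|u(\mu)\|_\mu .$$

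We may assume $\sqrt\kappa\ge4C_0^2k$, since otherwise the theorem follows from reliability once $C\ge4C_0^2$. If $b_x=0$, then (10) gives

$$E\le C_0\sqrt{k/\kappa}.\tag{11}$$

Let $(\varphi_i)$ be a basis of $\widetilde X$ that is orthonormal for $\int_{\mathcal D}\nabla v\cdot\nabla w$, and put $t_x=\sum_i\|\nabla\varphi_i\|^2_{L^2(\mathcal T_x)}$. Since the tips are disjoint, $\sum_xt_x\le n$. Since $a_\mu\ge1$, we have $\|\nabla v\|_{L^2(\mathcal T_x)}\le\sqrt{t_x}\,\|v\|_\mu$ for $v\in\widetilde X$.

Call $x$ *exceptional* if $t_x>1/(16C_0^4k)$. For any $\widetilde X$, at most $16C_0^4nk$ indices are exceptional. Suppose that $b_x=1$ and that $x$ is not exceptional. Then (10) gives $\|\widetilde u(\mu)\|_\mu\le1/(2C_0\sqrt k)$, while Step 3 gives $\|u(\mu)\|_\mu\ge1/(C_0\sqrt k)$. Hence

$$E\ge E_*:=\frac1{2C_0\sqrt k}.\tag{12}$$

*Step 5: conclusion.* Let $M=2^k$ and $\eta=M^{-1/4}$. We may assume $k\ge4$, since the claim is otherwise trivial for large $C$. Draw $b$ as in Lemma 4.3, and let $F_x$ indicate that $\Delta\ge E_*$ at the test parameter $x$. Reliability and (12) give

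$$\mathbb P\{F_x=1\mid b_x=1\}\ge1-\delta-\frac{16C_0^4nk}{\eta M}.$$

Since $n,s\le M^{1/4}$, Lemma 4.3 yields

$$\mathbb P\{F_x=1,\ b_x=0\}\ge1-\delta-16C_0^4k\,M^{-1/2}-2M^{-1/4}.$$

On this event, (11) gives $\Delta\ge E_*\ge\sqrt\kappa\,E/(2C_0^2k)$. Some fixed $b$ attains at least this average probability.

The argument used only that the solution space is a closed subspace of $X$ containing the functions $v_x$. It therefore covers the finite element case as well. ∎
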